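\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Compactness Proof of Convergence\\ for the Multi-Batch L-BFGS Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Berahas and Tak\'a\v c that multi-batch L-BFGS with a fixed step length converges linearly to a neighborhood of the minimizer of a strongly convex function. The main task is to bound the eigenvalues of the L-BFGS matrices above and away from zero. Earlier proofs do so by carrying estimates of traces, determinants or norms through the updates. No such estimate is needed. The update does not see the length of a curvature pair, so every L-BFGS matrix is a continuous, positive definite function of boundedly many points of one compact set. The argument also covers cautious updating on nonconvex functions. Two examples show how the step length and independence hypotheses of the theorem have to be read.
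\end{abstract}

\noindent\textbf{AMS Subject Classification:} 90C53; 90C30; 90C15.

\section{Introduction}
\label{sec:intro}

Training sets in machine learning are often too large for an optimization method to visit every example at every step. The multi-batch L-BFGS method \cite{BNT,BT} adapts L-BFGS \cite{Nocedal,LN} to this situation. It computes each gradient on a new batch, and it measures curvature on a subset of the data that is held fixed across the step. The main theorem of Berahas and Tak\'a\v c \cite[Theorem~3.3]{BT} says that, for strongly convex functions, the expected optimality gap decreases linearly down to a level proportional to the step length.

The proof has two parts. The first shows that the inverse Hessian approximations satisfy $\mu_1I\preceq H_k\preceq\mu_2I$ with positive constants independent of $k$. The second is the standard descent argument for the stochastic gradient method \cite[Section~4]{BCN}. Everything that is specific to L-BFGS lies in the first part.

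We know of three earlier approaches to that part. $(i)$ The classical one \cite{LN} passes to $B_k=H_k^{-1}$, bounds its trace from above, bounds its determinant from below by means of a product formula, and converts these into eigenvalue bounds. It is used in \cite{BHNS,MR,BNT,BT}, and trace and determinant estimates remain in use \cite{Li}. $(ii)$ A shorter one runs two norm recursions, for $H_k$ and for $H_k^{-1}$, and gives bounds that do not depend on the dimension; see \cite[Lemma~1]{GGR}, \cite[Lemma~4]{ZHT} and \cite[Lemma~4.1]{Mannel}. $(iii)$ Lotfi et al.\ \cite[Lemma~1]{Lotfi} estimate the spectrum of one update of a multiple of the identity, and then iterate. Their hypotheses on the curvature pairs are the ones we use.

Our aim is to remove these computations. After rescaling, all curvature pairs lie in one compact set, and $H_k$ is built from at most $m$ of them. Both eigenvalue bounds then follow at once from the extreme value theorem. The proof uses no update formula for $H_k^{-1}$, no trace or determinant, no norm recursion and no separate estimate of the initial scaling. Its ingredients, that the BFGS update is scale invariant and preserves positive definiteness, are classical \cite{NW}. We are not aware of an earlier proof that combines them in this way. The descent argument is not new, and we include it so that the proof is complete.

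We obtain the theorem with the same rate and the same neighborhood as in \cite{BT}, together with its nonconvex counterpart \cite[Theorem~3.6]{BT}. As in the statements of \cite{BT}, the constants $\mu_1,\mu_2$ are only asserted to exist. For readers who want numerical values, a separate lemma recovers those of \cite{ZHT}.

Section~\ref{sec:method} recalls the method. Section~\ref{sec:conv} contains the analysis, with the whole proof of the main theorem in Section~\ref{sec:sc}. Section~\ref{sec:ex} gives two examples concerning the hypotheses, and Section~\ref{sec:final} comments on the scope of the argument.

\section{The Multi-Batch Quasi-Newton Method}
\label{sec:method}

The problem is to minimize $F=\frac1n\sum_{i=1}^nf_i$ over $\R^d$. For a nonempty set $S\subset\{1,\dots,n\}$ we write $F^S=\frac1{|S|}\sum_{i\in S}f_i$. All norms are Euclidean.

\subsection{Specification of the Method}

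The BFGS update of a symmetric matrix $H$ by a pair $(s,y)$ with $s^Ty>0$ is
\begin{equation}\label{eq:bfgs}
H^+=V^THV+\frac{ss^T}{s^Ty},\qquad V=I-\frac{ys^T}{s^Ty}.
\end{equation}
The method keeps at most $m$ pairs in memory. To form $H_k$, it starts from
\begin{equation}\label{eq:seed}
\frac{s^Ty}{y^Ty}\,I,\qquad\text{where $(s,y)$ is the newest stored pair},
\end{equation}
and applies \eqref{eq:bfgs} once for each stored pair, oldest first. While the memory is empty, $H_k$ is a fixed symmetric positive definite matrix $H_0$, usually $I$. A pair with $s=0$ does not define an update and is not stored.

\begin{algorithm}[h]
\caption{Multi-Batch L-BFGS \cite{BNT,BT}}\label{alg}
\textbf{Input:} starting point $w_0$, step length $\alpha$, memory $m$, batch fraction $r$, overlap fraction $o$.
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State Draw a batch $S_k$ of size $rn$ and let $g_k=\nabla F^{S_k}(w_k)$
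\State Let $w_{k+1}=w_k-\alpha H_kg_k$
\State Select an overlap set $O_k\subset S_k$ of size $orn$
\State Let $s_{k+1}=w_{k+1}-w_k$ and $y_{k+1}=\nabla F^{O_k}(w_{k+1})-\nabla F^{O_k}(w_k)$
\State Store $(s_{k+1},y_{k+1})$ and keep only the $m$ newest pairs
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Sample Generation}
\label{sec:sampling}

By \emph{independent sampling} we mean that $S_k$ is independent of the random choices that produced $w_k$ and $H_k$. We write $\E_k$ for the expectation given those choices. The proof in \cite{BT} uses independence in this sense, since it takes $H_k$ outside the expectation over $S_k$. The same condition is stated explicitly in \cite[AS.4]{WMGL}.

The condition holds for the second sampling strategy of \cite[Section~2.2]{BT}, in which every batch is drawn afresh and $O_k$ is subsampled from $S_k$. It need not hold when $O_k=S_k\cap S_{k+1}$, and Section~\ref{sec:ex2} shows that the conclusion of the theorem can then be false. The eigenvalue bounds hold however the sets are chosen.

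\section{Convergence Analysis}
\label{sec:conv}

We treat strongly convex functions first, and then reuse the same two lemmas for nonconvex functions. Each $w_k$ takes finitely many values, so all expectations are finite.

\subsection{Strongly Convex case}
\label{sec:sc}

The hypotheses are those of \cite{BT}.

\paragraph{Assumptions A}
{\itshape
\begin{enumerate}
\item $F$ is of class $C^2$.
\item For some $0<\hat\lambda\le\hat\Lambda$, we have $\hat\lambda I\preceq\nabla^2F^O(w)\preceq\hat\Lambda I$ whenever $w\in\R^d$ and $|O|=orn$.
\item For some $\gamma\ge0$ and $\eta\ge1$, each batch $S$ satisfies $\E_S\|\nabla F^S(w)\|^2\le\gamma^2+\eta\|\nabla F(w)\|^2$ at every $w$.
\item Sampling is independent, and each batch $S$ satisfies $\E_S[\nabla F^S(w)]=\nabla F(w)$ at every $w$.
\end{enumerate}}

\noindent Since $F$ is the average of the functions $F^O$ in A.2, there are $0<\lambda\le\Lambda$ with
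\begin{equation}\label{eq:hess}
\lambda I\preceq\nabla^2F(w)\preceq\Lambda I\qquad\text{for all }w.
\end{equation}
Fix any such constants, and let $F^\star=\min F$. By A.2, each $\nabla F^O$ is $\hat\lambda$-strongly monotone and $\hat\Lambda$-Lipschitz. Thus, with $\ell=\hat\lambda$ and $L=\hat\Lambda$, every stored pair satisfies
\begin{equation}\label{eq:pair}
s^Ty\ge\ell\|s\|^2,\qquad\|y\|\le L\|s\|.
\end{equation}
The first lemma needs nothing else.

\begin{lemma}\label{lem:compact}
Let $0<\ell\le L$. There are constants $0<\mu_1\le\mu_2$, depending only on $\ell,L,m,d$ and $H_0$, such that if all stored pairs satisfy \eqref{eq:pair}, then
\begin{equation}\label{eq:mu}
\mu_1I\preceq H_k\preceq\mu_2I\qquad\text{for all }k\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Neither \eqref{eq:bfgs} nor \eqref{eq:seed} changes when $s$ and $y$ are both divided by $\|s\|$. We may therefore take all pairs in the compact set
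\[
K=\{(s,y):\ \|s\|=1,\ \|y\|\le L,\ s^Ty\ge\ell\}.
\]
The denominators $s^Ty$ and $y^Ty$ are positive on $K$, so the matrix $H(p)$ built from a list $p\in K^j$ of $j\ge1$ pairs is continuous in $p$. It is also positive definite. Indeed, \eqref{eq:seed} is positive definite, and if $H\succ0$ and $x\ne0$, then
\begin{equation}\label{eq:form}
x^TH^+x=(Vx)^TH(Vx)+\frac{(s^Tx)^2}{s^Ty}>0,
\end{equation}
because either $s^Tx\ne0$ or $Vx=x$. Hence $x^TH(p)x$ has a positive minimum and a finite maximum on the compact set $K^j\times\{x:\|x\|=1\}$. Let $\mu_1$ and $\mu_2$ be the least and the greatest among these values, for $j=1,\dots,m$, and the eigenvalues of $H_0$.
\end{proof}

The second lemma is the usual expected descent inequality; compare \cite[Section~4]{BCN} and \cite[Lemma~2.1]{WMGL}.

\begin{lemma}\label{lem:descent}
Let $\nabla F$ be $\Lambda$-Lipschitz, and let A.3, A.4 and \eqref{eq:mu} hold. If
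\begin{equation}\label{eq:step}
0<\alpha\le\frac{\mu_1}{\mu_2^2\eta\Lambda},
\end{equation}
then for every $k\ge0$,
\begin{equation}\label{eq:descent}
\E[F(w_{k+1})]\le\E[F(w_k)]-\frac{\alpha\mu_1}{2}\,\E\|\nabla F(w_k)\|^2+\frac{\alpha^2\mu_2^2\gamma^2\Lambda}{2}.
\end{equation}
\end{lemma}

\begin{proof}
Insert $v=-\alpha H_kg_k$ in $F(w_k+v)\le F(w_k)+\nabla F(w_k)^Tv+\frac\Lambda2\|v\|^2$. Using A.4, and then \eqref{eq:mu} and A.3, we get
\begin{align*}
\E_k[F(w_{k+1})]-F(w_k)
&\le-\alpha\nabla F(w_k)^TH_k\nabla F(w_k)+\frac{\alpha^2\Lambda}{2}\,\E_k\|H_kg_k\|^2\\
&\le-\alpha\mu_1\|\nabla F(w_k)\|^2+\frac{\alpha^2\mu_2^2\Lambda}{2}\left(\gamma^2+\eta\|\nabla F(w_k)\|^2\right).
\end{align*}
Now use $\alpha\mu_2^2\eta\Lambda\le\mu_1$ and take expectations.
\end{proof}

We can now prove the main theorem. The step length bound is printed in \cite[Theorem~3.3]{BT} with $\lambda$ in the denominator, whereas the proof there uses \eqref{eq:step}. We cover both versions.

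\begin{theorem}\label{thm:main}
Let Assumptions A hold, and let $\{w_k\}$ be generated by Algorithm~\ref{alg}. Then \eqref{eq:mu} holds with constants $0<\mu_1\le\mu_2$ that do not depend on $\alpha$, on $w_0$ or on the samples. For any such constants, any $\alpha$ satisfying \eqref{eq:step} and all $k\ge0$,
\begin{equation}\label{eq:main}
\E[F(w_k)-F^\star]\le(1-\alpha\mu_1\lambda)^k\,[F(w_0)-F^\star]+\left[1-(1-\alpha\mu_1\lambda)^k\right]\frac{\alpha\mu_2^2\gamma^2\Lambda}{2\mu_1\lambda},
\end{equation}
and the right-hand side tends to $\alpha\mu_2^2\gamma^2\Lambda/(2\mu_1\lambda)$ as $k\to\infty$. If $\mu_2$ is chosen large enough, the same holds for all $0<\alpha\le\mu_1/(\mu_2^2\eta\lambda)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:compact} supplies the constants. By \eqref{eq:hess}, for every $w$,
\[
F^\star\ge\min_v\left\{F(w)+\nabla F(w)^Tv+\frac\lambda2\|v\|^2\right\}=F(w)-\frac{\|\nabla F(w)\|^2}{2\lambda}.
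\]
Let $\phi_k=\E[F(w_k)-F^\star]$, $q=1-\alpha\mu_1\lambda$ and $N=\alpha\mu_2^2\gamma^2\Lambda/(2\mu_1\lambda)$. Then \eqref{eq:descent} gives
\[
\phi_{k+1}-N\le q\,(\phi_k-N).
\]
Here $0\le q<1$, because $0<\alpha\mu_1\lambda\le\mu_1^2\lambda/(\mu_2^2\eta\Lambda)\le1$. Therefore $\phi_k-N\le q^k(\phi_0-N)$, which is \eqref{eq:main}.

For the last claim, take any $\bar\mu_2\ge\mu_2\sqrt{\Lambda/\lambda}$. The constants $\mu_1,\bar\mu_2$ also satisfy \eqref{eq:mu}. The condition $\alpha\le\mu_1/(\bar\mu_2^2\eta\lambda)$ implies \eqref{eq:step}, and \eqref{eq:main} stays true when $\mu_2$ is increased to $\bar\mu_2$.
\end{proof}

This completes the proof of the main theorem; it relies on nothing in the rest of the paper.

\subsection{Nonconvex case}

Without convexity, the first inequality in \eqref{eq:pair} has to be enforced. Berahas and Tak\'a\v c use a cautious rule in the spirit of \cite{LF}. For a fixed $\epsilon>0$, a pair is stored only if
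\begin{equation}\label{eq:cautious}
s^Ty\ge\epsilon\|s\|^2.
\end{equation}
Otherwise the memory is left unchanged, so that $H_{k+1}=H_k$. We need only the following part of their assumptions.

\paragraph{Assumptions B}
{\itshape
\begin{enumerate}
\item $\nabla F$ is $\Lambda$-Lipschitz, and $\nabla F^O$ is $\Lambda_O$-Lipschitz whenever $|O|=orn$.
\item $F\ge\widehat F$ on $\R^d$ for some real number $\widehat F$.
\item The sampling conditions A.3 and A.4 hold.
\end{enumerate}}

\begin{theorem}\label{thm:nc}
Let Assumptions B hold, and let $\{w_k\}$ be generated by Algorithm~\ref{alg} with the rule \eqref{eq:cautious}. Then \eqref{eq:mu} holds with constants $0<\mu_1\le\mu_2$ that do not depend on $\alpha$, on $w_0$ or on the samples. For any such constants, any $\alpha$ satisfying \eqref{eq:step} and all $\tau\ge1$,
\[
\E\left[\frac1\tau\sum_{k=0}^{\tau-1}\|\nabla F(w_k)\|^2\right]\le\frac{\alpha\mu_2^2\gamma^2\Lambda}{\mu_1}+\frac{2[F(w_0)-\widehat F]}{\alpha\mu_1\tau}.
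\]
\end{theorem}

\begin{proof}
The stored pairs satisfy \eqref{eq:pair} with $\ell=\epsilon$ and $L=\max\{\epsilon,\Lambda_O\}$, so Lemma~\ref{lem:compact} applies. Sum \eqref{eq:descent} over $0\le k<\tau$, use $F(w_\tau)\ge\widehat F$, and divide by $\alpha\mu_1\tau/2$.
\end{proof}

This is \cite[Theorem~3.6]{BT}. The symbol $\lambda$ in the step length bound printed there is not defined in the nonconvex setting. The conference version \cite[Theorem~3.4]{BNT} has $\Lambda$, as we do.

\subsection{Explicit Constants}

The theorems hold for all valid constants, so any explicit bounds can be inserted in them. The next lemma gives the bounds of Zhao, Haskell and Tan \cite[Lemma~4]{ZHT}. Its two recursions are the known ones, but we read both from \eqref{eq:form}, without inverting the update.

\begin{lemma}\label{lem:explicit}
Suppose that every stored pair satisfies $\ell\|s\|^2\le s^Ty$ and $\|y\|^2\le Ms^Ty$, where $\ell,M>0$, and let $\kappa=M/\ell$. Whenever the memory is nonempty,
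\[
\frac{1}{(m+1)M}\,I\preceq H_k\preceq\frac{1+\kappa+\dots+\kappa^m}{\ell}\,I.
\]
\end{lemma}

\begin{proof}
Rescale each pair so that $s^Ty=1$. Then $1/M\le1/\|y\|^2\le\|s\|^2\le1/\ell$, so the matrix \eqref{eq:seed} lies between $I/M$ and $I/\ell$. It suffices to show that, for $a,b>0$,
\[
\frac1aI\preceq H\preceq bI\quad\Longrightarrow\quad\frac{1}{a+M}I\preceq H^+\preceq\left(\kappa b+\frac1\ell\right)I.
\]
Since $x=Vx+(s^Tx)y$, the Cauchy--Schwarz inequality and \eqref{eq:form} give
\[
\|x\|^2\le\left(\|Vx\|+\sqrt M\,|s^Tx|\right)^2\le(a+M)\left(\frac{\|Vx\|^2}{a}+(s^Tx)^2\right)\le(a+M)\,x^TH^+x.
\]
For the upper bound, let $z$ be the component of $x$ orthogonal to $y$. The corresponding component of $s$ has squared length $\|s\|^2-1/\|y\|^2$. As $Vy=0$,
\[
\|Vx\|^2=\|Vz\|^2=\|z\|^2+(s^Tz)^2\|y\|^2\le\|s\|^2\|y\|^2\|z\|^2\le\kappa\|x\|^2.
\]
Thus \eqref{eq:form} gives $x^TH^+x\le(\kappa b+1/\ell)\|x\|^2$.
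\end{proof}

Under \eqref{eq:pair} one can always take $M=L^2/\ell$. Under A.2 one can take $M=\hat\Lambda$, because gradient differences of a convex function with $\hat\Lambda$-Lipschitz gradient satisfy $\|y\|^2\le\hat\Lambda s^Ty$ \cite[Theorem~2.1.5]{Nesterov}.

\section{Examples}
\label{sec:ex}

We show that two stronger readings of \cite[Theorem~3.3]{BT} are false. In both examples $d=1$ and $H_0=1$. In one dimension $V=0$, so $H_k=s_k/y_k$ after a nonzero step.

\subsection{The Step Length}

The bound $\alpha\le\mu_1/(\mu_2^2\eta\lambda)$ is not sufficient if $\mu_1,\mu_2$ are merely bounds on the matrices of a given run. Let every $f_i$ equal $F$, where
\[
F'(w)=w+\frac{\sin(2\pi w)}{3\pi}.
\]
Assumptions A hold with $\gamma=0$ and $\eta=1$, and the best constants in \eqref{eq:hess} are $\lambda=1/3$ and $\Lambda=5/3$. Take $w_0=1$ and $\alpha=3$. Since $F'(w)=w$ at integers, induction gives $H_k=1$ and $w_k=(-2)^k$. Thus \eqref{eq:mu} holds with $\mu_1=\mu_2=1$, and $\alpha=\mu_1/(\mu_2^2\eta\lambda)$, but the iterates diverge.

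\subsection{Dependence through the Overlap}
\label{sec:ex2}

Mutual independence of the batches is not sufficient when $O_k=S_k\cap S_{k+1}$. Let $n=3$ and
\[
f_1(w)=f_2(w)=\tfrac12w^2+2w,\qquad f_3(w)=\tfrac32w^2-4w,\qquad F(w)=\tfrac56w^2.
\]
Let the $S_k$ be independent, uniformly distributed two-element sets, and let $O_k=S_k\cap S_{k+1}$. This is the fault-tolerant setting of \cite{BT} with three nodes, one of which fails at each iteration. The overlap has one or two elements, and the bounds in A.2 hold for every nonempty $O$ with $\hat\lambda=1$ and $\hat\Lambda=3$. The batch gradient is $w+2$ for $\{1,2\}$ and $2w-1$ for the other two batches. It is unbiased, and A.3 holds with $\gamma^2=3$ and $\eta=2$.

Start at the minimizer $w_0=0$, fix $k\ge1$, and let $\alpha\to0$. On every sample path $w_j=O(\alpha)$ for $j\le k$, so for small $\alpha$ none of the first $k$ steps is zero. Let $1\le j<k$. If $S_j=\{1,2\}$, then $H_j=1$. Given either of the other batches, $H_j$ is equally likely to be $1$, $1/2$ or $1/3$, and so has mean $11/18$. Hence
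\[
\E[H_jg_j]=\frac13\cdot2-\frac23\cdot\frac{11}{18}+O(\alpha)=\frac7{27}+O(\alpha).
\]
As $\E[H_0g_0]=0$, we get $\E[w_k]=-\frac7{27}(k-1)\alpha+O(\alpha^2)$.

Suppose that \eqref{eq:main} held for all small $\alpha$, with $\mu_1,\mu_2$ independent of $\alpha$ and $k$. Since $1-(1-\alpha\mu_1\lambda)^k\le k\alpha\mu_1\lambda$, we would have
\[
\tfrac56\,(\E[w_k])^2\le\E[F(w_k)-F^\star]\le\tfrac12\,k\alpha^2\mu_2^2\gamma^2\Lambda.
\]
Dividing by $\alpha^2$ and letting $\alpha\to0$ gives $\frac56\left(\frac7{27}\right)^2(k-1)^2\le\frac12k\mu_2^2\gamma^2\Lambda$. This is false for large $k$.

\section{Final Remarks}
\label{sec:final}

The uniform eigenvalue bounds behind the convergence of multi-batch L-BFGS come from finite memory and three qualitative properties of the update: it is continuous, it is unchanged by rescaling the pair, and it preserves positive definiteness. Lemma~\ref{lem:compact} and Theorems~\ref{thm:main} and~\ref{thm:nc} therefore hold for the limited-memory version of any update with these properties. Examples are the DFP update and any fixed convex combination of the inverse BFGS and DFP updates.

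The argument does not apply to full-memory BFGS, where the number of pairs is unbounded. Like the earlier proofs, it also does not explain why L-BFGS often outperforms the gradient method in practice.

\end{document}
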